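# ON FRITZ JOHN CONDITIONS AND OPEN MAPPINGS WITHOUT UNIFORM DIRECTIONAL DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functions that are only continuous and quasidifferentiable at every point, with no Lipschitz, uniformity or semi-continuity assumption. A mapping of this kind from an open subset of $R^n$ to $R^n$ is proved to be open and discrete if its Demyanov sums have maximal rank at each point. This covers every continuous, everywhere Gâteaux differentiable mapping with invertible derivative; such a mapping can branch. For a program with $p$ equality constraints, every $(p+1)$-dimensional affine subspace through a local minimizer contains points converging to the minimizer at which the Fritz John conditions along that subspace hold exactly, for right-hand sides tending to zero. Both results are sharp in dimension: openness fails for mappings $R^n\to R^q$ with $1<q<n$, and for $p\ge1$ the number $p+1$ cannot be raised.

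**AMS Subject Classification:** 26B10, 49J52, 90C30, 90C46

**Key Words:** quasidifferentiable functions, Gâteaux derivative, Demyanov sum, inverse mapping theorem, Fritz John conditions, Baire category

## 1. Introduction

Multiplier rules for equality constraints, and the open mapping theorems behind them, usually rely on one of two kinds of uniformity.

The first is uniformity in the *direction*, which permits a fixed point or degree argument. It is present in the rules of Halkin [9] for Fréchet differentiable data, of Ioffe [11] for Lipschitz data, and of Gao [8] and Dolgopolik [6] for quasidifferentiable data. It is also present in the theorem that an everywhere Fréchet differentiable mapping $R^n\to R^n$ with invertible derivative is a local homeomorphism, see Černavskii [2] and Saint Raymond [16].

The second is uniformity in the *point*, which permits a variational argument. Ekeland [7] obtains openness of continuous Gâteaux differentiable mappings from a bound on right inverses of the derivative. Clarke [4] and Jaramillo et al [12] use locally uniform nondegeneracy of generalized Jacobians, and Hamamdjiev et al [10] assume a continuity property of the Gâteaux derivative.

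Xia, Song and Zhang [18] set out to free Gao's rule from uniformity in the direction. They took data that are just continuous and quasidifferentiable, and assumed upper semi-continuity of the Demyanov sums. That assumption, however, forces the data to be Lipschitz, so the uniformity returns (Remark 2.1). For general continuous data there are approximate rules, which contain an error term, see Borwein et al [1].

Here both kinds of uniformity are dropped. For continuous, everywhere quasidifferentiable data we prove the following.

- **Inverse mappings.** Pointwise maximal rank makes a mapping $R^n\to R^n$ open and discrete (Theorem 4.2). It is then a local homeomorphism outside a closed set of topological dimension at most $n-2$, and this set can be nonempty. To our knowledge this is new even for Gâteaux differentiable mappings.
- **Multipliers.** With $p$ equality constraints, the Fritz John conditions hold along any prescribed $(p+1)$-dimensional subspace, with no error term, at minimizers on that subspace of arbitrarily slightly perturbed problems (Theorem 2.4). For $C^1$ data this yields the classical rule. The perturbation cannot be avoided.
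- **Sharpness.** The same rule in the whole space is valid for all problems if and only if $p=0$ or $n\le p+1$. Otherwise a problem can have global minimizers although the gradients of the objective and the constraints are linearly independent at every point (Theorem 3.1).

The difficulty is that a function can be constant on a curve while its derivative at a point of the curve, in the tangent direction, is nonzero. Zajíček [19] showed that an everywhere Gâteaux differentiable mapping on $R^n$ is Fréchet differentiable outside a nowhere dense $\sigma$-porous set, but a whole level set may lie in that set. Our main tool, Theorem 2.2, says that on *every* compact set the directional derivative controls the secants at most points of that set. Applying Baire's theorem to a closed exceptional set is a classical device, familiar from the proof of the Looman–Menchoff theorem.

Section 2 contains this tool and the Fritz John conditions, and Section 3 shows that they are sharp. Section 4 is devoted to the inverse mapping theorem. KKT conditions and multi-objective problems are treated in Section 5.

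## 2. Fritz John Necessary Conditions

We begin with notation. $B(x,r)$ is a closed ball, $\delta^*(\cdot\,|\,U)$ is the support function of $U$, and $\pi_E$ is the orthogonal projection onto a subspace $E$. Directional derivatives are taken along rays:
$$f'(x;d)=\lim_{t\downarrow0}\,[f(x+td)-f(x)]/t .$$
We call $f$ *uniformly directionally differentiable* at $x$ if $f(x+d)=f(x)+f'(x;d)+o(\|d\|)$.

A function $f$ is *quasidifferentiable* (q.d.) at $x$ if
$$g:=f'(x;\cdot)=\delta^*(\cdot\,|\,\underline\partial f(x))-\delta^*(\cdot\,|-\overline\partial f(x))$$
for some nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$, see Demyanov et al [5]. Its *Demyanov sum* is the compact convex set
$$\partial^+f(x)=\operatorname{clco}\{\nabla g(d)\mid d\in T\},$$
where $T$ is the set, of full measure, on which both support functions are differentiable. If $f$ is Gâteaux differentiable at $x$, then $\partial^+f(x)=\{\nabla f(x)\}$. A mapping is q.d. if its components are.

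Following [18], sets $A_1,\dots,A_q\subseteq R^n$ have *maximal rank* if $0\in\sum_j\mu_jA_j$ only for $\mu=0$. Equivalently, any vectors $v_j\in A_j$ are linearly independent.

**Lemma 2.1.** *Let $f,f_1,\dots,f_q$ be q.d. at $x$, and let $g=f'(x;\cdot)$.*

(1) *For all $d,e\in R^n$ there is $v\in\partial^+f(x)$ with $g(d+e)-g(d)=\langle v,e\rangle$.*

(2) *If $g$ is invariant under translation by a subspace $K$, then $\partial^+f(x)\subseteq K^\perp$.*

(3) *The restriction of $f$ to $x+E$ is q.d. at $x$, and its Demyanov sum lies in $\pi_E\partial^+f(x)$.*

(4) *If $\mu\in R^q$ and $\sum_j\mu_jf_j'(x;d)\ge0$ for all $d$, then $0\in\sum_j\mu_j\partial^+f_j(x)$.*

*Proof.* Fix $e$. For almost every $d$, almost all points of the segment $[d,d+e]$ belong to $T$. Since $g$ is Lipschitz, integration along the segment places $g(d+e)-g(d)$ in the compact interval $\langle\partial^+f(x),e\rangle$. By continuity this holds for all $d$, which is (1).

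In (2), every gradient of $g$ is orthogonal to $K$. In (3), $g|_E$ is a difference of sublinear functions. By (1), each of its gradients $w$ satisfies $\langle w,e\rangle\le\delta^*(e\,|\,\pi_E\partial^+f(x))$ for all $e\in E$, so $w\in\pi_E\partial^+f(x)$. In (4), statement (1) with $d=0$ shows that the compact convex set $\sum_j\mu_j\partial^+f_j(x)$ has a nonnegative support function. □

**Remark 2.1.** Let $f$ be continuous and q.d. near $\bar x$, with $\partial^+f$ upper semi-continuous at $\bar x$. Then $\partial^+f$ is bounded near $\bar x$, and Lemma 2.1(1) gives $|f'(x;d)|\le c\|d\|$ there. Hence $f$ is Lipschitz near $\bar x$, and therefore uniformly directionally differentiable at $\bar x$.

For an open set $\Omega\subseteq R^n$, let $\mathcal D(\Omega,R^q)$ be the class of continuous mappings $F:\Omega\to R^q$ such that, at each $x\in\Omega$, the derivative $F'(x;d)$ exists for all $d$ and is continuous in $d$. All continuous, everywhere q.d. mappings belong to it. Put
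$$L_F(x)=\{\tau\mid F'(x;d+\tau)=F'(x;d)+F'(x;\tau)\ \ \forall d\in R^n\},$$
$$K_F(x)=\{\tau\in L_F(x)\mid F'(x;\tau)=0\}.$$
The set $L_F(x)$ is closed under sums and positive multiples. Taking $d=-\tau$, and then replacing $d$ by $d-\tau$, shows that it is closed under change of sign. Thus $L_F(x)$ is a subspace on which $F'(x;\cdot)$ is linear, with kernel $K_F(x)$.

A subset of a metric space is *residual* if it contains a countable intersection of dense open sets.

**Theorem 2.1.** (Kuratowski–Ulam; Theorem 8.41, Kechris [13]) *Let $X$ and $Y$ be separable metric spaces, and let $S$ be residual in $X\times Y$. Then $\{y\mid(x,y)\in S\}$ is residual in $Y$ for all $x$ in a residual subset of $X$.*

**Theorem 2.2.** *Let $F\in\mathcal D(\Omega,R^q)$, and let $C\subset\Omega$ be nonempty and compact. Every $z$ in a residual, hence dense, subset of $C$ has the following property. If $y_k\ne z_k$ are points of $C$ with $y_k,z_k\to z$ and $(z_k-y_k)/\|z_k-y_k\|\to\tau$, then*
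$$\tau\in L_F(z)\quad\text{and}\quad\frac{F(z_k)-F(y_k)}{\|z_k-y_k\|}\to F'(z;\tau).\tag{2.1}$$

*Proof.* Multiplying $F$ by a cut-off function equal to 1 near $C$, we may suppose it continuous on $R^n$. For $(z,d)$ in the complete metric space $X=C\times R^n$ and $t>0$, write
$$Q(z,d,t)=[F(z+td)-F(z)]/t.$$
For positive integers $i,l$, the set
$$X_{i,l}=\{(z,d)\in X\mid\|Q(z,d,s)-Q(z,d,t)\|\le1/i\ \ \forall s,t\in(0,1/l]\}$$
is closed, and $\bigcup_lX_{i,l}=X$. By Baire's theorem, $S=\bigcap_i\bigcup_l\operatorname{int}_XX_{i,l}$ is residual in $X$.

Let $(z,d)\in S$. Given $i$, choose $l$ with $(z,d)\in\operatorname{int}_XX_{i,l}$. For $(z',d')\in X$ near $(z,d)$ and $t\le1/l$,
$$\|Q(z',d',t)-F'(z;d)\|\le2/i+\|Q(z',d',1/l)-Q(z,d,1/l)\|.$$
The last term tends to zero as $(z',d')\to(z,d)$. Since $i$ is arbitrary,
$$Q(z',d',t)\to F'(z;d)\quad\text{as }C\ni z'\to z,\ \ d'\to d,\ \ t\downarrow0.\tag{2.2}$$

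By Theorem 2.1, the set $S_z=\{d\mid(z,d)\in S\}$ is residual in $R^n$ for all $z$ in a residual subset of $C$. Fix such a $z$ and sequences as in the statement. Put $t_k=\|z_k-y_k\|$ and $\tau_k=(z_k-y_k)/t_k$. For any $d$,
$$y_k+t_k(d+\tau_k)=z_k+t_kd,$$
and consequently
$$\frac{F(z_k)-F(y_k)}{t_k}=Q(y_k,d+\tau_k,t_k)-Q(z_k,d,t_k).\tag{2.3}$$

The set $S_z\cap(S_z-\tau)$ is residual, hence dense. For $d$ in this set, (2.2) shows that the right-hand side of (2.3) tends to $F'(z;d+\tau)-F'(z;d)$. The left-hand side does not depend on $d$. So the continuous function $d\mapsto F'(z;d+\tau)-F'(z;d)$ is constant on a dense set, and thus on $R^n$. Its value at $d=0$ is $F'(z;\tau)$. This gives both parts of (2.1). □

**Corollary 2.1.** *Let $F\in\mathcal D(\Omega,R^q)$ be constant on a compact set $C\subset\Omega$, and let $\dim K_F(z)\le k$ for all $z\in C$. Then $C$ is a countable union of Lipschitz images of subsets of $R^k$. In particular, $C$ is countable if $k=0$.*

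*Proof.* Call such a union *small*. The union $O$ of all small, relatively open subsets of $C$ is small, because countably many of them cover it. Suppose that the compact set $C'=C\setminus O$ is nonempty, and take a point $z$ given by Theorem 2.2 for $C'$.

As $F$ is constant on $C'$, every limit direction $\tau$ in (2.1) lies in $K=K_F(z)$. By compactness of the unit sphere, $z$ has an open neighborhood $V$ such that
$$\|\pi_K(y'-y)\|\ge\tfrac12\|y'-y\|,\qquad y,y'\in C'\cap V.$$
So $C'\cap V$ is a Lipschitz image of a subset of $K$. Then $C\cap V$ is small and $z\in O$, a contradiction. □

We turn to the family of problems
$$(\mathrm P_{a,b})\qquad\begin{aligned}&\text{minimize}&&f_0(x)\\&\text{subject to}&&f_i(x)\le a_i,\quad i=1,\dots,m,\\&&&h_j(x)=b_j,\quad j=1,\dots,p,\end{aligned}$$
and write (P) for $(\mathrm P_{0,0})$. **The only standing assumption is that the functions $f_i,h_j:R^n\to R$ are continuous and q.d. at every point.**

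**Definition 2.1.** Let $E$ be a subspace of $R^n$. A feasible point $x$ of $(\mathrm P_{a,b})$ is a *Fritz John point along $E$* if there are $\lambda_i\ge0$ and $\mu_j$, not all zero, such that
$$0\in\sum_{i=0}^m\lambda_i\partial^+f_i(x)+\sum_{j=1}^p\mu_j\partial^+h_j(x)+E^\perp,\tag{2.4}$$
$$\lambda_i(f_i(x)-a_i)=0,\quad i=1,\dots,m.\tag{2.5}$$
For $E=R^n$ we omit the words "along $E$".

A point $\bar x$ satisfies *condition* $\mathrm{FJ}(E)$ if there are $x_k\in\bar x+E$ and $(a^k,b^k)$, with $x_k\to\bar x$ and $(a^k,b^k)\to0$, such that $x_k$ is both a local minimizer of $(\mathrm P_{a^k,b^k})$ on $\bar x+E$ and a Fritz John point of that problem along $E$.

The second part of the next theorem is a penalty argument in the manner of McShane [14], with the auxiliary function of Clarke [3] and [18].

**Theorem 2.3.** *Let $\bar x$ be a minimizer of (P) on $B(\bar x,2r)$. Let $Z$ be the set of feasible points $x\in B(\bar x,r)$ with $f_0(x)=f_0(\bar x)$.*

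(1) *If $Z$ contains no Fritz John point of (P), then $n\ge p+1$ and $Z$ is a countable union of Lipschitz images of subsets of $R^{n-p-1}$.*

(2) *If $\{\bar x\}$ is a connected component of $Z$, then $\bar x$ satisfies $\mathrm{FJ}(R^n)$.*

*Proof.* (1) The mapping $F=(f_0,h_1,\dots,h_p)$ is constant on the compact set $Z$. At each $z\in Z$ the $p+1$ Demyanov sums of its components have maximal rank. Indeed, a nontrivial relation among them, multiplied by $-1$ if necessary, would give (2.4) and (2.5) with $\lambda_1=\dots=\lambda_m=0$. By Lemma 2.1(2) these sets lie in $K_F(z)^\perp$. Hence $\dim K_F(z)\le n-p-1$, and Corollary 2.1 applies.

(2) Fix $\rho\in(0,r)$. In a compact metric space, a one-point component has arbitrarily small neighborhoods that are both open and closed. So there is an open set $U$ with $\bar x\in U\subseteq B(\bar x,\rho)$ whose boundary misses $Z$. Write $s_+=\max\{s,0\}$, and for $\varepsilon\ge0$ define
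$$\psi_\varepsilon(x)=\big(f_0(x)-f_0(\bar x)+\varepsilon\big)_+^2+\sum_{i=1}^mf_i(x)_+^2+\sum_{j=1}^ph_j(x)^2.\tag{2.6}$$
The zeros of $\psi_0$ in $B(\bar x,r)$ are the points of $Z$. Thus $\psi_\varepsilon\ge\psi_0\ge\gamma^2$ on the boundary of $U$, for some $\gamma>0$. Take $0<\varepsilon<\min\{\gamma,\rho\}$. Then $\psi_\varepsilon(\bar x)=\varepsilon^2$, and $\psi_\varepsilon>0$ on $B(\bar x,r)$ by the minimality of $\bar x$.

Among the minimizers of $\psi_\varepsilon$ on $\operatorname{cl}U$, choose a point $x$ with the least value of $f_0$. It lies in $U$. Put
$$\lambda_0=(f_0(x)-f_0(\bar x)+\varepsilon)_+,\qquad\lambda_i=a_i=f_i(x)_+\ \ (i\ge1),\qquad\mu_j=b_j=h_j(x).$$
These multipliers are not all zero, $\|(a,b)\|\le\varepsilon$, the point $x$ is feasible for $(\mathrm P_{a,b})$, and (2.5) holds. Since $s\mapsto s_+^2$ is differentiable,
$$0\le\tfrac12\psi_\varepsilon'(x;d)=\sum_{i=0}^m\lambda_if_i'(x;d)+\sum_{j=1}^p\mu_jh_j'(x;d),\qquad d\in R^n.$$
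Lemma 2.1(4) gives (2.4) with $E=R^n$.

If $y\in U$ were feasible for $(\mathrm P_{a,b})$ with $f_0(y)<f_0(x)$, then $\psi_\varepsilon(y)\le\psi_\varepsilon(x)$, contrary to the choice of $x$. So $x$ is a local minimizer of $(\mathrm P_{a,b})$. Letting $\rho\downarrow0$ produces the required sequence. □

**Theorem 2.4.** *A local minimizer $\bar x$ of (P) satisfies $\mathrm{FJ}(E)$ for every subspace $E$ with $1\le\dim E\le p+1$.*

*Proof.* By Lemma 2.1(3) we may restrict the problem to $\bar x+E$. So assume that $E=R^n$ and $n\le p+1$.

If $\bar x$ is a limit of local minimizers of (P) that are Fritz John points of (P), the conclusion holds with $(a^k,b^k)=0$. Otherwise, for small $r$, the set $Z$ of Theorem 2.3 contains no Fritz John point, since all its points are local minimizers. By part (1) of that theorem, $n=p+1$ and $Z$ is countable. Its components are then single points, and part (2) applies. □

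**Remark 2.2.** For $C^1$ data, Theorem 2.4 implies the classical Fritz John rule at $\bar x$ in any dimension. If that rule failed, the vectors $\nabla h_j(\bar x)$ would be independent, and some $v$ orthogonal to them would satisfy $\langle\nabla f_i(\bar x),v\rangle<0$ for $i=0$ and for all active $i$. Let $E$ be spanned by $v$ and the $\nabla h_j(\bar x)$. Normalize the multipliers at $x_k$ and pass to a limit $(\lambda,\mu)\ne0$. Testing (2.4) with $v$ gives $\lambda=0$, and then $\mu=0$, a contradiction.

**Remark 2.3.** Let $m=0$ and let the data be continuous and Gâteaux differentiable. Taking coordinate subspaces for $E$, we find that each minor of order $p+1$ of the Jacobian matrix of $(f_0,h_1,\dots,h_p)$ has zeros arbitrarily near $\bar x$. The next section shows that the minors need not have a common zero anywhere.

## 3. On the Dimension $p+1$

**Example 3.1.** Let $\beta(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$, and $\beta(s)=0$ otherwise. On $R^3$ put $h(x)=x_2-x_1^2$ and
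$$f(x)=\begin{cases}x_1-x_1(1+e^{x_3})\,\beta\big(h(x)/x_1^4\big),&x_1<0,\\ x_1,&x_1\ge0.\end{cases}\tag{3.7}$$
Then $f(x)=x_1$ outside the open cusp
$$W=\{x\mid x_1<0,\ |x_2-x_1^2|<x_1^4\}.$$
The closure of $W$ meets the plane $x_1=0$ only in the line $\ell=\{x_1=x_2=0\}$. Hence $f$ is $C^\infty$ off $\ell$. It is continuous everywhere, because $|f(x)|\le(2+e^{x_3})|x_1|$.

Let $z\in\ell$ and $d\in R^3$. Then $z+td\notin W$ for small $t>0$. This is clear if $d_1\ge0$, and if $d_1<0$ it follows from $|td_2-t^2d_1^2|\ge t^2d_1^2>t^4d_1^4$. So $f$ is Gâteaux differentiable at $z$, with $\nabla f(z)=(1,0,0)$.

We have $\nabla f=(1,0,0)$ at every point outside $W$, while $\partial f/\partial x_3>0$ in $W$. Since $\nabla h=(-2x_1,1,0)$, *the gradients of $f$ and $h$ are linearly independent at every point of $R^3$.*

On the surface $h=0$, however, $f(x)=x_1$ for $x_1\ge0$ and $f(x)=|x_1|e^{x_3}$ for $x_1<0$. So *the global minimizers of $f$ subject to $h=0$ are exactly the points of $\ell$.*

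**Theorem 3.1.** *Fix $n\ge1$ and $p\ge0$. Condition $\mathrm{FJ}(R^n)$ holds at every local minimizer of every problem (P) if and only if $p=0$ or $n\le p+1$.*

*More precisely, let $p\ge1$ and $1\le k\le n-p-1$. There is a problem with $m=0$, polynomial constraints and a continuous, everywhere Gâteaux differentiable objective, whose global minimizers form a $k$-dimensional subspace, and for which $\nabla f_0,\nabla h_1,\dots,\nabla h_p$ are linearly independent everywhere.*

*Proof.* The case $n\le p+1$ is Theorem 2.4. Let $p=0$, and let $I$ consist of $0$ and the indices active at a local minimizer $\bar x$. No direction $d$ has $f_i'(\bar x;d)<0$ for all $i\in I$. By Lemma 2.1(1) and separation, $0\in\operatorname{co}\bigcup_{i\in I}\partial^+f_i(\bar x)$. So $\bar x$ itself is a Fritz John point.

For the last assertion, write the variable as
$$(x,u,v,w)\in R^3\times R^{k-1}\times R^{n-p-1-k}\times R^{p-1}.$$
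Minimize $f(x)+\|v\|^2$ subject to $h(x)=0$ and $w=0$, with $f$ and $h$ from Example 3.1. The global minimizers form $\ell\times R^{k-1}\times\{0\}\times\{0\}$. The gradients are independent everywhere, so none of the problems $(\mathrm P_{a,b})$ has a Fritz John point. □

Thus, when the solution set is a subspace, Theorem 2.3 applies in dimension $0$ and in dimensions at least $n-p$, and for $p\ge1$ there is a counterexample in every dimension in between.

**Remark 3.1.** Setting $x_3=0$ in Example 3.1 gives a problem with $n=2$, $p=1$ and the unique minimizer $0$. None of its feasible points is a Fritz John point. Hence the perturbations $(a^k,b^k)$ cannot be omitted from Theorem 2.4.

## 4. An Inverse Mapping Theorem

A mapping is *discrete* if each of its level sets consists of isolated points. Let $G:\Omega\to R^n$ be continuous and discrete, where $\Omega\subseteq R^n$ is open. Its *index* $i(x,G)$ is the Brouwer degree $\deg(G,D,G(x))$, where $D$ is a sufficiently small open ball about $x$. Its *branch set* consists of the points at which it is not a local homeomorphism.

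**Theorem 4.1.** (Černavskii [2], Väisälä [17]; see Section I.4, Rickman [15]) *Let $\Omega\subseteq R^n$ be open and connected, and let $G:\Omega\to R^n$ be continuous, open and discrete. Then its branch set has topological dimension at most $n-2$. Moreover, either $i(x,G)\ge1$ for all $x$, or $i(x,G)\le-1$ for all $x$.*

For a Fréchet differentiable mapping with invertible derivative, discreteness is immediate, and so Theorem 4.1 applies at once. In our setting discreteness is the main thing to be proved.

**Theorem 4.2.** *Let $\Omega\subseteq R^n$ be open and let $F\in\mathcal D(\Omega,R^n)$. Suppose that at every $x\in\Omega$:*

(a) *$F'(x;d)\ne0$ for all $d\ne0$;*

(b) *for each $\mu\ne0$ there is $d$ with $\langle\mu,F'(x;d)\rangle<0$.*

*Then $F$ is open and discrete, and its branch set has topological dimension at most $n-2$.*

*The hypotheses hold if $F$ is continuous and q.d. on $\Omega$ and $\partial^+F_1(x),\dots,\partial^+F_n(x)$ have maximal rank at every point. In particular, they hold if $F$ is continuous and has an invertible Gâteaux derivative at every point.*

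*Proof.* Under the maximal rank condition, Lemma 2.1(1) gives $F'(x;d)=A_dd$, where the rows of $A_d$ belong to the respective Demyanov sums. This matrix is invertible, so (a) holds. Condition (b) follows from Lemma 2.1(4). It remains to deduce openness and discreteness from (a) and (b), since Theorem 4.1 then gives the bound on the branch set.

*Step 1. $F$ is open.* By (a), $K_F(x)=\{0\}$ everywhere. Each level set is a countable union of compact sets, so it is countable by Corollary 2.1. Given $x_0$, there are therefore arbitrarily small open balls $D$ about $x_0$ whose boundary misses $F^{-1}(F(x_0))$. Let $2\gamma>0$ be the minimum of $\|F-F(x_0)\|$ on that boundary.

If $\|y-F(x_0)\|<\gamma$, then $\|F-y\|^2$ attains its minimum over $\operatorname{cl}D$ at a point $x\in D$. There $\langle F(x)-y,F'(x;d)\rangle\ge0$ for all $d$, and (b) forces $F(x)=y$. So $F(D)$ is a neighborhood of $F(x_0)$.

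*Step 2. Straightening $F$ on the exceptional set.* Let $N$ be the set of points that have no neighborhood on which $F$ is discrete. It is closed in $\Omega$, and $F$ is discrete on $\Omega\setminus N$. Assume that $N\ne\emptyset$.

Take a closed ball $B\subset\Omega$ centered at a point of $N$. Theorem 2.2, applied to $C=N\cap B$, gives a point $z\in N\cap\operatorname{int}B$ with property (2.1). By (a), the linear mapping $F'(z;\cdot)$ on $L_F(z)$ is injective. Extend it to an invertible linear mapping $A$ of $R^n$. From (2.1) and compactness of the unit sphere,
$$\|F(y')-F(y)-A(y'-y)\|=o(\|y'-y\|)\quad\text{as }y,y'\to z\text{ in }N.\tag{4.8}$$

Choose $\rho>0$ such that $B(z,2\rho)\subseteq B$, the mapping $A^{-1}F-\mathrm{id}$ is $\frac12$-Lipschitz on $N\cap B(z,2\rho)$, and the sphere of radius $\rho$ about $z$ misses the countable set $F^{-1}(F(z))$. Let $D$ and $D'$ be the open balls about $z$ of radii $\rho$ and $2\rho$.

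By Kirszbraun's theorem, the restriction of $A^{-1}F-\mathrm{id}$ to $N\cap B(z,2\rho)$ extends to a $\frac12$-Lipschitz mapping $\varphi:R^n\to R^n$. By the contraction principle, $H=A\circ(\mathrm{id}+\varphi)$ is a homeomorphism of $R^n$. The mapping $G=H^{-1}\circ F$ is open, has the same level sets as $F$, and satisfies
$$G(x)=x,\qquad x\in N\cap D'.\tag{4.9}$$
In particular, $N\cap D'$ has empty interior, because $G$ would be injective near an interior point. Also $z\notin G(\partial D)$, so there is an open ball $V\subseteq D$ about $z$ that misses $G(\partial D)$.

*Step 3. Counting preimages.* Theorem 4.1 applies to $G$ on each component of $D'\setminus N$. Let $D^+$ be the union of the components on which the index is positive, and $D^-$ the union of the others. Define
$$G^\pm(x)=\begin{cases}G(x),&x\in D^\pm,\\ x,&x\in D'\setminus D^\pm.\end{cases}$$
The boundary of $D^\pm$ in $D'$ lies in $N$, so both mappings are continuous by (4.9). Neither takes a value in $V$ on $\partial D$. Hence the integers
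$$k^\pm=\deg(G^\pm,D,y)$$
do not depend on $y\in V$.

Let $y\in V\setminus N$. The compact set $G^{-1}(y)\cap\operatorname{cl}D$ lies in $D$, and it misses $N$ by (4.9). All its points are isolated, so it is finite. Let $\nu^\pm$ be the number of its points in $D^\pm$.

The preimages of $y$ under $G^\pm$ in $D$ are these $\nu^\pm$ points, together with $y$ itself when $y\in D^\mp$. In the latter case $G^\pm$ is the identity near $y$, and that point has index 1. Adding the indices gives $k^+\ge\nu^+$ and $k^-\le1-\nu^-$. Therefore
$$\operatorname{card}\big(G^{-1}(y)\cap D\big)\le M:=k^+-k^-+1,\qquad y\in V\setminus N.\tag{4.10}$$

Suppose that some $y\in V$ had $M+1$ preimages in $D$. Choose disjoint neighborhoods of them in $D$. As $G$ is open, the images of these neighborhoods contain a common neighborhood of $y$. This contradicts (4.10), since $V\setminus N$ is dense in $V$.

So $G$, and with it $F$, is at most $M$-to-one on the neighborhood $D\cap G^{-1}(V)$ of $z$. This contradicts $z\in N$. Hence $N=\emptyset$ and $F$ is discrete. □

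The conclusion cannot be improved to local injectivity.

**Example 4.1.** Let $k\ge2$ be an integer. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. On the open unit disc put $F(0)=0$ and
$$F(re^{i\theta})=r\exp\big(i[\theta+2\pi(k-1)\chi(\theta/r)]\big),\qquad0<r<1,\ \ 0\le\theta<2\pi.$$
This mapping is continuous, and it is smooth off the origin with $\det F'\ge1$. It is the identity outside the cusp $\{r<\theta<2r\}$, which every ray from the origin avoids initially. So its Gâteaux derivative at $0$ is the identity. Yet $F$ is $k$-to-one on every punctured disc about $0$. Its product with the identity of $R^{n-2}$ has a branch set of dimension $n-2$.

Uniformity is needed only to exclude such branching, and only at the point concerned.

**Corollary 4.1.** *Let $F:\Omega\to R^n$ be continuous and q.d., with Demyanov sums of maximal rank at every point. If $F$ is uniformly directionally differentiable at $x$, then it is a local homeomorphism at $x$.*

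*Proof.* The matrices with $j$-th row in $\partial^+F_j(x)$ form a compact convex set $\mathcal A$ of invertible matrices. Fix $A_0\in\mathcal A$. By Lemma 2.1(1), uniformly in $s\in[0,1]$,
$$(1-s)[F(x+d)-F(x)]+sA_0d\in\mathcal Ad+o(\|d\|).$$
This is nonzero for small $d\ne0$, so $i(x,F)=\operatorname{sign}\det A_0=\pm1$. By Theorems 4.2 and 4.1, all indices near $x$ are nonzero and have one sign. Each value near $F(x)$ therefore has exactly one preimage in a small ball about $x$. Being open, $F$ is a homeomorphism near $x$. □

In general one obtains an implicit function with finitely many values.

**Corollary 4.2.** *Let $S$ be a metric space and let $h:S\times\Omega\to R^n$ be continuous. Suppose that each $h(s,\cdot)$ satisfies the hypotheses of Theorem 4.2 and that $h(s_0,x_0)=0$. Then there are a closed ball $B$ about $x_0$ and an integer $k$ such that, for $s$ near $s_0$, the set*
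$$X(s)=\{x\in B\mid h(s,x)=0\}$$
*has between $1$ and $k$ points and depends continuously on $s$ in the Hausdorff metric, with $X(s_0)=\{x_0\}$.*

*Proof.* Choose $B\subset\Omega$ with $X(s_0)=\{x_0\}$, and put $k=|i(x_0,h(s_0,\cdot))|\ge1$. For $s$ near $s_0$ there are no zeros on the boundary of $B$, and the degree at $0$ is unchanged. The zeros are finite in number and their indices are nonzero and of one sign, so there are between 1 and $k$ of them. The mapping $X$ is upper semi-continuous because its graph is closed. It is lower semi-continuous because a zero of nonzero index persists under small perturbations. □

**Corollary 4.3.** *Let $1\le q\le n$. Maximal rank of the Demyanov sums at every point implies openness for all continuous q.d. mappings $R^n\to R^q$ if and only if $q=1$ or $q=n$.*

*Proof.* The case $q=n$ is Theorem 4.2. For $q=1$, Lemma 2.1(4) gives directions of ascent and of descent at each point, and the intermediate value theorem gives openness. For $1<q<n$, take $F=(f_0,h_1,\dots,h_{q-1})$ from the proof of Theorem 3.1. It vanishes at $0$ and omits all values $(-\varepsilon,0,\dots,0)$ with $\varepsilon>0$. □

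## 5. KKT Conditions and Multi-Objective Optimization

A constraint qualification of the type used in [18], imposed at each point near $\bar x$, makes the multiplier of the objective positive.

**Theorem 5.1.** *Let $\bar x$ be a local minimizer of (P), and let $\dim E=p+1$. Suppose that at each $x\in\bar x+E$ near $\bar x$ the sets $\pi_E\partial^+h_j(x)$ have maximal rank, and that some $v\in E$, which may depend on $x$, satisfies*
$$\delta^*(v\,|\,\partial^+f_i(x))<0\quad\text{for all }i\ge1\text{ with }f_i(\bar x)=0,\tag{5.11}$$
$$\langle w,v\rangle=0\quad\text{for all }w\in\partial^+h_j(x),\ \ j=1,\dots,p.\tag{5.12}$$
*Then $\bar x$ satisfies $\mathrm{FJ}(E)$ with $\lambda_0=1$ at every point $x_k$.*

*Proof.* Take the sequence given by Theorem 2.4. For large $k$, (2.5) gives $\lambda_i=0$ for the constraints that are inactive at $\bar x$. Suppose that $\lambda_0=0$ at such a point $x_k$. Testing (2.4) with $v$ and using (5.11) and (5.12), we get $\lambda_i=0$ for all $i$. Projecting (2.4) onto $E$ then gives $\mu=0$, a contradiction. It remains to discard finitely many $k$ and divide by $\lambda_0$. □

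Finally, let $(\mathrm{PM}_{a,b})$ be obtained from $(\mathrm P_{a,b})$ by replacing $f_0$ with continuous, everywhere q.d. objectives $g_1,\dots,g_l$. A feasible point is *locally weakly Pareto optimal* if no nearby feasible point makes all the objectives strictly smaller.

**Theorem 5.2.** *Let $\bar x$ be locally weakly Pareto optimal for $(\mathrm{PM}_{0,0})$, and let $1\le\dim E\le p+1$. Then there are $x_k\to\bar x$ in $\bar x+E$ and $(a^k,b^k)\to0$ such that $x_k$ is locally weakly Pareto optimal for $(\mathrm{PM}_{a^k,b^k})$ on $\bar x+E$, and*
$$0\in\sum_{s=1}^l\gamma_s\partial^+g_s(x_k)+\sum_{i=1}^m\lambda_i\partial^+f_i(x_k)+\sum_{j=1}^p\mu_j\partial^+h_j(x_k)+E^\perp,\tag{5.13}$$
$$\lambda_i(f_i(x_k)-a_i^k)=0,\quad i=1,\dots,m,\tag{5.14}$$
*for multipliers $\gamma_s\ge0$, $\lambda_i\ge0$ and $\mu_j$ that depend on $k$ and are not all zero.*

*Proof.* As in Theorem 2.4, assume that $E=R^n$ and $n\le p+1$. Let $\bar x$ be weakly Pareto optimal on $B(\bar x,2r)$. Let $Z$ consist of the feasible points $x\in B(\bar x,r)$ with $g_s(x)\le g_s(\bar x)$ for all $s$. Each point of $Z$ is locally weakly Pareto optimal. Moreover, $Z$ is the union of the compact sets $Z_s=\{x\in Z\mid g_s(x)=g_s(\bar x)\}$.

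If $\bar x$ is a limit of points of $Z$ satisfying (5.13) and (5.14) with $(a^k,b^k)=0$, we are done. Otherwise, decrease $r$ so that $Z$ has no such point. The proof of Theorem 2.3(1), applied to $(g_s,h_1,\dots,h_p)$ on $Z_s$, shows that each $Z_s$ is countable. So $Z$ is countable.

Now follow the proof of Theorem 2.3(2), replacing the first term of (2.6) by
$$\sum_{s=1}^l\big(g_s(x)-g_s(\bar x)+\varepsilon\big)_+^2.$$
In $B(\bar x,r)$ the function $\psi_0$ vanishes exactly on $Z$. For $\varepsilon>0$ the function $\psi_\varepsilon$ is positive there, and $\psi_\varepsilon(\bar x)=l\varepsilon^2$. For small $\varepsilon$, its minimizers on $\operatorname{cl}U$ thus lie in $U$. Choose one of them, $x$, with the least value of $\sum_sg_s$.

Put $\gamma_s=(g_s(x)-g_s(\bar x)+\varepsilon)_+$, and define $\lambda_i,\mu_j,a_i,b_j$ as before. Then (5.14) holds, and Lemma 2.1(4) gives (5.13). A point of $U$ that is feasible for $(\mathrm{PM}_{a,b})$ and improves every objective would be a minimizer of $\psi_\varepsilon$ with a smaller value of $\sum_sg_s$, so no such point exists. Shrinking $U$ and $\varepsilon$ completes the proof. □
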